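\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Shape regularity in local regression: a short proof by double counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For local averaging estimators of a Lipschitz regression function, Bettinger,
Portier and Saumard showed that shape regularity of the localizing sets is
necessary and sufficient for optimal rates, up to logarithmic factors. We give a
simpler proof of both directions. The known proof of sufficiency relies on the
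normalized Vapnik inequality to show that every cell holds its share of the
sample. We remove this step. After a change of scale, the $k$-th moment of a noise
average is at most twice the inverse of a binomial coefficient, which cancels in a
double count over $k$ additional observations. The number of points in a cell is
thus never estimated, and the deviation bound follows with its original
assumptions and constants. Necessity follows from one conditional second moment,
under a weaker assumption and with a constant free of the dimension.
\end{abstract}

\section{Introduction}

Consider the problem of estimating $g(x)=\EE[Y\mid X=x]$ from $n$ independent
copies of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$. A \emph{local averaging}
estimator selects a cell around $x$ and returns the mean of the responses observed
in it. Histograms, nearest neighbors and regression trees are of this form
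\cite{GKKW}. For Lipschitz $g$, their benchmark is the rate $n^{-1/(d+2)}$, with
an extra logarithm in sup-norm \cite{Stone}.

Bettinger, Portier and Saumard \cite{BPS}, continuing \cite{BPS25}, identified the
geometric property behind this rate. A cell is \emph{shape-regular} when the $d$-th
power of its diameter is comparable to its volume. Shape-regular cells of suitable
volume, taken from a Vapnik--Chervonenkis (VC) class, attain the optimal rate up
to a logarithm, however they depend on the data \cite[Theorems 7 and 12]{BPS}.
Conversely, elongated cells miss this rate on an explicit example
\cite[Proposition 5]{BPS}. This characterization is their main result. It is
applied to nearest neighbors and trees in \cite{BPS}, and to purely random
partitions in \cite{BPSb}.

Their proof of sufficiency combines two uniform deviation inequalities. The first
bounds the average noise in a cell in terms of the number of points it holds. The
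second, the normalized Vapnik inequality, bounds this number from below in terms
of the probability of the cell. It is the harder of the two, and is quoted from
\cite{AST}. Its proof uses a second sample of size $n$, a lower bound on the
probability that a binomial variable exceeds its mean \cite{GM}, random signs, and
a maximal inequality for these signs. The simplest alternative we know is due to
Portier \cite{Portier}. It replaces the binomial estimate by Jensen's inequality,
at the cost of a convexity lemma and a separate argument for empty cells, and it
keeps the other steps. The proof of necessity in \cite{BPS} also goes through
concentration of counts, in two nested rectangles. This raises a question:
\emph{is concentration of the number of points in a cell needed at all?}

In this work, we show that it is not.
\begin{itemize}
\item[(i)] A single moment bound (Theorem \ref{th:moment}) controls the average
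noise directly in terms of the probability of the cell, and excludes empty cells
at the same time. It is proved by integrating the sub-Gaussian tail of the noise
and counting a finite sum in two ways.
\item[(ii)] Markov's inequality then gives sufficiency (Theorems \ref{th:volume}
and \ref{th:main}), with the assumptions, constants and confidence level of
\cite{BPS}. No inequality between empirical and true probabilities is used or
proved.
\item[(iii)] Necessity (Proposition \ref{prop:lower}) follows from the mean and
the variance of an average of independent variables.
\end{itemize}
Apart from elementary probability, the only result we quote is Sauer's lemma,
which the earlier proofs need as well.

The use of additional observations is an old idea. Writing the $k$-th power of a
probability by means of $k$ new points, and then invoking exchangeability, is the
method of Efron \cite{Efron} and Buchta \cite{Buchta} for random convex hulls.
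Hanneke and Kontorovich \cite[Lemma 4.3]{HK} recently used it for support vector
machines. Counting traces on an enlarged sample goes back to \cite{VC}, and
enlargements of size other than $n$ appear in \cite{Catoni,LLM}. The ingredient
that we believe to be new is the change of scale that makes the noise cancel
against this count.

The paper is arranged as follows. Section \ref{s2} recalls the framework of
\cite{BPS}. Section \ref{s3} states the moment bound, and Section \ref{s4} the two
directions of the characterization. Section \ref{s5} comments on other noise
conditions. Complete proofs are in the Appendix.

\section{Mathematical background}\label{s2}

\subsection{Regression set-up}

The covariate $X$ takes values in $S_X\subset\mathbb R^d$ and has law $P^X$. Put
$\varepsilon=Y-g(X)$. The assumptions are those of \cite{BPS}.
\begin{itemize}
\item[(E)] $\EE[\varepsilon\mid X]=0$ and
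$\EE[e^{s\varepsilon}\mid X]\le e^{s^2\sigma^2/2}$ for all $s\in\mathbb R$.
\item[(L)] $|g(x)-g(y)|\le L\|x-y\|_2$ for all $x,y\in S_X$.
\item[(D)] The sample $\mathcal D_n=(X_i,Y_i)_{i\le n}$ consists of independent
copies of $(X,Y)$.
\end{itemize}
We write $\varepsilon_i=Y_i-g(X_i)$, $[m]=\{1,\dots,m\}$ and $0/0=0$. For a set
$A$, let $\lambda(A)$ be its Lebesgue measure, $\diam(A)$ its Euclidean diameter,
and $L(A)\le L$ the Lipschitz constant of $g$ on $A$. Let also
\[
I(A)=\{i\in[n]:X_i\in A\},\qquad P_n^X(A)=\frac{|I(A)|}{n},\qquad
Q(A)=\max\{P_n^X(A),P^X(A)\}.
\]

\subsection{Local regression maps}

The \emph{traces} of a class of sets $\cA$ on points $x_1,\dots,x_m$ are the index
sets $\{i\in[m]:x_i\in A\}$, $A\in\cA$. The VC dimension $v$ of $\cA$ is the
largest $m$ for which some $m$ points carry $2^m$ traces. By Sauer's lemma
\cite{Sauer}, any $m$ points carry at most
$\sum_{j\le v}\binom mj\le(m+1)^v$ traces. As usual in VC theory, suprema over
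$\cA$, including the indicator that a given index set is a trace, are taken to be
measurable.

\begin{definition}
A local map $\cV$ assigns to each $x\in S_X$ a Borel set $\cV(x)\subset S_X$
containing $x$. It is VC with dimension $v$ if all its values lie in a
deterministic class $\cA$ of VC dimension $v\ge1$.
\end{definition}

The map may depend on the whole sample and on additional randomness. Its
estimator is
\[
\hat g_{\cV}(x)=\frac{\sum_{i\in I(\cV(x))}Y_i}{|I(\cV(x))|}.
\]

\section{A moment bound for local map estimators}\label{s3}

For a nonempty index set $I$, let
$\bar\varepsilon_I=|I|^{-1}\sum_{i\in I}\varepsilon_i$. If the cell $A=\cV(x)$
holds a sample point, then averaging $Y_i-g(x)=\varepsilon_i+g(X_i)-g(x)$ over
$I(A)$ gives
\begin{equation}\label{eq:bv}
|\hat g_{\cV}(x)-g(x)|\le|\bar\varepsilon_{I(A)}|+L(A)\diam(A).
\end{equation}
We measure the noise term on the scale
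\[
Z_I=1-\exp\Big(-\frac{\bar\varepsilon_I^{\,2}}{2\sigma^2}\Big)
\quad(I\ne\emptyset),\qquad Z_\emptyset=1.
\]
A small value of $Z_{I(A)}$ means both that $A$ holds a sample point and that the
average noise in $A$ is small.

\begin{theorem}\label{th:moment}
Assume (E) and (D), and let $\cA$ be a deterministic class of VC dimension
$v\ge1$. Put $M=\sup_{A\in\cA}\,nQ(A)Z_{I(A)}$. For every integer $k\ge2v$,
\[
\EE[M^k]\le4\,(n+1)^v\,k!\,.
\]
\end{theorem}

The scale is chosen so that the sub-Gaussian tail of $\bar\varepsilon_I$ becomes,
up to a factor $2$, the tail of the minimum of $|I|$ independent uniform
variables. This minimum has $k$-th moment $1/\binom{|I|+k}{k}$. On the other hand,
$\binom{|I|+k}{k}$ is the number of ways to choose which $k$ points of a trace of
size $|I|+k$ are the additional ones. Each trace therefore contributes at most $2$
to the double count, whatever its size.

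\section{Shape regularity}\label{s4}

We first state the lower bound for elongated cells, and then the upper bounds.

\subsection{Leading example}

\begin{proposition}\label{prop:lower}
Assume (D), with $X$ uniform on $[0,1]^d$, $g(x)=\sum_{j=1}^dx_j$,
$\EE[\varepsilon\mid X]=0$ and $\EE[\varepsilon^2\mid X]\ge\sigma_{\min}^2$. Let
$\cV(0)=\prod_{j=1}^d[0,h_j]\subset[0,1]^d$ be deterministic, with
$\diam(\cV(0))^d/\lambda(\cV(0))\ge\bar\gamma>0$. If $n\prod_jh_j\ge2$, then
\[
\EE\big[(\hat g_{\cV}(0)-g(0))^2\big]^{1/2}\ge
\frac1{\sqrt5}\Big(\frac{\bar\gamma\,\sigma_{\min}^2}{n}\Big)^{1/(d+2)}.
\]
\end{proposition}

The rate $n^{-1/(d+2)}$ is thus lost when $\bar\gamma\to\infty$, which is the
meaning of necessity in \cite{BPS}. Proposition 5 there requires
$n\prod_jh_j\ge2^{d+4}\log2$, and its proof gives a constant that decays
exponentially in $d$.

\subsection{Minimal mass assumption}

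Two further conditions from \cite{BPS} concern the mass of the cells.
\begin{itemize}
\item[(X)] There is a function $\ell>0$ such that, almost surely,
$P^X(\cV(x))\ge\ell(x)\lambda(\cV(x))$ for all $x\in S_X$.
\end{itemize}

\begin{definition}
A VC local map with dimension $v$ is $(\delta,n)$-large if, almost surely,
$nQ(\cV(x))\ge36\log(4(2n+1)^v/\delta)$ for all $x\in S_X$.
\end{definition}

The next statement is Theorem 7 of \cite{BPS}.

\begin{theorem}\label{th:volume}
Let $n\ge1$ and $\delta\in(0,1/3)$. Assume (E), (D), (L) and (X), and let $\cV$ be
VC with dimension $v$ and $(\delta,n)$-large. Put $u=\log((n+1)^v/\delta)$. With
probability at least $1-3\delta$, for all $x\in S_X$,
\[
|\hat g_{\cV}(x)-g(x)|\le
\sqrt{\frac{3\sigma^2u}{n\,\ell(x)\lambda(\cV(x))}}+L(\cV(x))\diam(\cV(x)).
\]
\end{theorem}

\subsection{Optimal rates through shape regularity}

The first term above decreases with the volume, and the second increases with the
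diameter. Shape regularity lets one balance them.

\begin{definition}
A local map is $\gamma$-shape-regular ($\gamma$-SR) if
$\diam(\cV(x))^d\le\gamma\lambda(\cV(x))$ for all $x\in S_X$.
\end{definition}

\begin{theorem}\label{th:main}
In the setting of Theorem \ref{th:volume}, put $r=(u/n)^{1/(d+2)}$. Suppose that
$\cV$ is $\gamma$-SR and that $ar^d\le\lambda(\cV(x))\le br^d$ for all $x\in S_X$,
where $a,b>0$. With probability at least $1-3\delta$, for all $x\in S_X$,
\[
|\hat g_{\cV}(x)-g(x)|\le
\bigg(\sqrt{\frac{3\sigma^2}{a\,\ell(x)}}+L(\cV(x))(b\gamma)^{1/d}\bigg)
\bigg(\frac1n\log\frac{(n+1)^v}{\delta}\bigg)^{1/(d+2)}.
\]
\end{theorem}

This is Theorem 12 of \cite{BPS}, with its implicit constants written out. When
$\inf_x\ell(x)>0$, it gives the optimal sup-norm rate.

\section{Perspective on other noise conditions}\label{s5}

Assumption (E) enters Theorem \ref{th:moment} only through the tail bound
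\eqref{eq:tail} below. Suppose that this bound holds with $t^2/(2\sigma^2)$
replaced by $\varphi(t)$, for an increasing bijection $\varphi$ of $[0,\infty)$,
as it does for sub-exponential noise. The theorem and its proof are then unchanged
with $Z_I=1-e^{-\varphi(|\bar\varepsilon_I|)}$. We have not revisited the
applications to nearest neighbors and trees in \cite[Section 5]{BPS}, which also
involve the geometry of the particular cells.

\appendix
\section{Proof of the results stated in Sections \ref{s3} and \ref{s4}}

\subsection*{Proof of Theorem \ref{th:moment}}

Extend the sample to $m=n+k$ independent copies of $(X,Y)$, and put
$\mathbf X=(X_1,\dots,X_m)$. Let $\cT$ be the family of traces of $\cA$ on
$\mathbf X$.

\medskip\noindent\emph{One index set.}
Since the pairs are independent, given $\mathbf X$ the $\varepsilon_i$ are
independent and each satisfies (E). For nonempty $I\subset[m]$ and $t>0$,
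Chernoff's bound gives
\begin{equation}\label{eq:tail}
\PP(|\bar\varepsilon_I|>t\mid\mathbf X)\le2e^{-|I|t^2/(2\sigma^2)}.
\end{equation}
That is, $\PP(Z_I>z\mid\mathbf X)\le2(1-z)^{|I|}$ for $0<z<1$. This last form also
holds, trivially, if $I=\emptyset$ or $\sigma=0$. By the beta integral,
\begin{equation}\label{eq:beta}
\EE[Z_I^k\mid\mathbf X]\le2\int_0^1kz^{k-1}(1-z)^{|I|}\,dz
=2\binom{|I|+k}{k}^{-1}.
\end{equation}

\noindent\emph{The double count.}
For each $k$-element set $K\subset[m]$, define
\[
W_K=\sum_{J\in\cT:\ J\supset K}Z_{J\setminus K}^k .
\]
A trace $J$ occurs in $\binom{|J|}{k}$ of these sums. By \eqref{eq:beta}, each
occurrence has expectation at most $2/\binom{|J|}{k}$ given $\mathbf X$. Hence
$\sum_K\EE[W_K]\le2\,\EE|\cT|\le2(m+1)^v$. The $\binom mk$ expectations
$\EE[W_K]$ are equal, because the pairs are exchangeable.

Now take $K=\{n+1,\dots,m\}$. If $A\in\cA$ contains $X_{n+1},\dots,X_m$, its trace
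is $I(A)\cup K$. So $W_K\ge Z_{I(A)}^k\prod_{i\in K}\ind_A(X_i)$ for every
$A\in\cA$. Fixing $\mathcal D_n$ and integrating over the last $k$ pairs gives
$\EE[W_K\mid\mathcal D_n]\ge\sup_A(P^X(A)Z_{I(A)})^k$. Therefore
\begin{equation}\label{eq:true}
\EE\sup_{A\in\cA}\big(nP^X(A)Z_{I(A)}\big)^k
\le\frac{2n^k(m+1)^v}{\binom mk}
=\frac{2\,(m+1)^v\,k!}{\prod_{j=1}^k(1+j/n)}\le2(n+1)^vk!\,.
\end{equation}
For the last step, pair the factors $j$ and $k+1-j$. There are at least $v$ pairs,
and each has product at least $1+k/n\ge(m+1)/(n+1)$.

\medskip\noindent\emph{The empirical mass.}
Since $|I|^k\le k!\binom{|I|+k}{k}$, inequality \eqref{eq:beta} gives
$\EE[(|I|Z_I)^k\mid\mathbf X]\le2\,k!$. Summing over the at most $(n+1)^v$ sets
$I(A)$ yields the final bound in \eqref{eq:true} with $P_n^X$ in place of $P^X$.
Adding the two bounds proves the theorem. \qed

\subsection*{Proof of Proposition \ref{prop:lower}}

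Put $A=\cV(0)$, $D=\diam(A)$, $N=|I(A)|$ and $\mu=\EE N=n\lambda(A)\ge2$. Given
$I(A)$, the responses $(Y_i)_{i\in I(A)}$ are independent, with the law of $Y$
given $X\in A$. This law has mean $\frac12\sum_jh_j\ge D/2$ and variance at least
$\sigma_{\min}^2$. Since $g(0)=0$, on $\{N\ge1\}$ we have
\[
\EE\big[(\hat g_{\cV}(0)-g(0))^2\mid I(A)\big]\ge
\frac{D^2}4+\frac{\sigma_{\min}^2}{N}.
\]
Let $q=\PP(N\ge1)\ge1-e^{-\mu}>4/5$. By the Cauchy--Schwarz inequality,
$q^2\le\mu\,\EE[\ind_{N\ge1}/N]$. As a maximum dominates any weighted geometric
mean,
\[
\EE\big[(\hat g_{\cV}(0)-g(0))^2\big]
\ge\frac{qD^2}4+\frac{q^2\sigma_{\min}^2}{\mu}
\ge\frac15\max\Big\{D^2,\frac{\sigma_{\min}^2}{\mu}\Big\}
\ge\frac15\Big(\frac{D^d\sigma_{\min}^2}{\mu}\Big)^{2/(d+2)}.
\]
It remains to use $D^d/\mu\ge\bar\gamma/n$. \qed

\subsection*{Proof of Theorem \ref{th:volume}}

Since $Q\le1$, largeness forces $n\ge36\log12>89$. Hence $u>\log270>5.5$ and
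$u>2v$. Let $k$ be an integer nearest to $u$, so that $k\ge6$ and $k\ge2v$. We
have $k!\le(k/2)^k$, by induction from $6!\le3^6$ using $(1+1/k)^k\ge2$. Also
\[
k\log\frac ku\le\frac{k(k-u)}u=k-u+\frac{(k-u)^2}{u}\le k-u+\frac1{22}.
\]
As $(n+1)^v=\delta e^u$, Theorem \ref{th:moment} and Markov's inequality give
\[
\PP(M>1.44\,u)\le4\delta e^u\Big(\frac{k}{2.88\,u}\Big)^k
\le4\delta\,e^{1/22}\Big(\frac e{2.88}\Big)^k<3\delta,
\]
because $e^{1/22}<1.05$ and $(e/2.88)^6<0.71$.

Suppose that $M\le1.44\,u$. Take any $x\in S_X$, and put $A=\cV(x)$ and
$Z=Z_{I(A)}$. Largeness gives $nQ(A)\ge36u$, so
$Z\le1.44\,u/(nQ(A))\le0.04$. In particular $I(A)\ne\emptyset$, and
\[
\bar\varepsilon_{I(A)}^{\,2}=-2\sigma^2\log(1-Z)\le\frac{2\sigma^2Z}{1-Z}
\le\frac{2\sigma^2}{0.96}\cdot\frac{1.44\,u}{nQ(A)}=\frac{3\sigma^2u}{nQ(A)}.
\]
By (X), $Q(A)\ge\ell(x)\lambda(A)$, and the result follows from \eqref{eq:bv}.
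\qed

\subsection*{Proof of Theorem \ref{th:main}}

In Theorem \ref{th:volume}, use $u/(n\lambda(\cV(x)))\le r^2/a$ and
$\diam(\cV(x))\le(\gamma\lambda(\cV(x)))^{1/d}\le(b\gamma)^{1/d}r$. \qed

\end{document}
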